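# ON WEAKLY BALANCED CLUSTERINGS: GRAVITY BODIES AND STABLE POWER DIAGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brieden and Gritzmann proved that a weighted clustering with prescribed cluster weights gives a vertex of the gravity polytope if and only if it admits a strongly feasible power diagram. This equivalence fails when the weights may vary between lower and upper bounds. We extend their theorem to arbitrary bounds: a clustering is locally extremal if and only if it admits a *stable* power diagram, a strongly feasible diagram that satisfies a sign condition at the centers of gravity and a definiteness condition. No nondegeneracy is assumed. For sufficiently narrow bounds around almost any weight vector, stable power diagrams characterize the extreme points of the whole gravity body. For general bounds, recognizing these extreme points is coNP-hard, even in the plane.

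**Key words.** weighted clustering, constrained clustering, power diagram, gravity body, extreme point, second-order conditions

**AMS subject classifications.** 52A20, 90C27, 90C32, 68Q17, 68U05

## 1. Introduction.

In many clustering problems the weight of each cluster is prescribed only up to a tolerance. In the consolidation of farmland, for instance, lots are redistributed in such a way that the size of each farm changes only slightly. With this application in mind, Brieden and Gritzmann [7] introduced the *gravity body*, the convex hull of the vectors of cluster centers of all feasible clusterings. For exactly prescribed weights they showed that its extreme points correspond to the clusterings that admit a strongly feasible power diagram. They asked whether this characterization persists under tolerances, and found that the condition remains necessary but is no longer sufficient.

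We determine the missing conditions. They concern the convex piecewise affine function that defines the diagram: its signs at the cluster centers, and a quadratic form built from its values at the fractionally assigned points. Together with strong feasibility, they characterize local extremality for all point sets, weights, and bounds. For exact weights this is the theorem of [7]. We then study when local and global extremality agree.

The theorem of [7] extends results of [1], [2], [11]. Later work has treated balanced $k$-means [4], more general diagrams [8], and normal cones of bounded-shape partition polytopes [5]. Recently, Bourne, Gallouët, Mérigot, and Natale [6] and Whitmeyer [15] characterized the extreme vectors of barycenters for continuous measures and fixed cell masses; see also [12] for related sets of measures. The polytopes and bodies in [2], [5], [6], [11], [15] are formed from vectors that depend linearly on the assignment, since either the weights are fixed or sums are used in place of centers. Here the centers are ratios with different variable denominators. For background on means of integer partitions and on convex hulls of ratios, see [9] and [10], respectively.

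Section 2 contains the definitions and the main results. Section 3 gives examples and first properties of gravity bodies. The local characterization is proved in section 4, the two global results in section 5. Section 6 adds some remarks.

## 2. Basic notation and main results.

### 2.1. Constrained clustering.

Let $k\ge 2$, let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$ consist of different points with positive weights $\Omega=(\omega_1,\dots,\omega_m)$, and let $0<\kappa_i^-\le\kappa_i^+$ for $i=1,\dots,k$. All norms are Euclidean. For a matrix $u\in\mathbb R^{k\times m}$ we write $w_i(u)=\sum_j u_{i,j}$.

A *clustering* $\mathcal C=(C_1,\dots,C_k)$ is identified with a nonnegative matrix $y\in\mathbb R^{k\times m}$ with column sums $\omega_1,\dots,\omega_m$. The entry $y_{i,j}$ is the weight that $x_j$ contributes to $C_i$; in the notation of [7] it equals $\xi_{i,j}\omega_j$. The *weakly balanced* clusterings form the polytope
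$$\mathrm{BC}^\pm=\{y:\ \kappa_i^-\le w_i(y)\le\kappa_i^+\text{ for all }i\}.$$
If $\kappa_i^-=\kappa_i^+$ for all $i$, we are in the *strongly balanced* case. The *centers*, the *gravity vector*, and the *gravity body* are
$$c_i(y)=\frac1{w_i(y)}\sum_{j}y_{i,j}x_j,\qquad \mathbf c(y)=\big(c_i(y)\big)_{i=1}^k\in\mathbb R^{kd},\qquad Q^\pm=\operatorname{conv}\mathbf c(\mathrm{BC}^\pm).$$
For the clustering $\mathcal C=y$ under consideration we simply write $w_i$, $c_i$, and $\mathbf c$.

We call $\mathcal C\in\mathrm{BC}^\pm$ *extremal* if $\mathbf c$ is an extreme point of $Q^\pm$. It is *locally extremal* if $\mathbf c$ is an extreme point of $\operatorname{conv}\mathbf c(U)$ for some neighborhood $U$ of $\mathcal C$ in $\mathrm{BC}^\pm$. Further, let
$$\mathrm{BC}^\pm_\varepsilon(\mathcal C)=\{y'\in \mathrm{BC}^\pm:\ |w_i(y')-w_i|\le\varepsilon\text{ for all }i\}.$$
This set arises by tightening the bounds. Its members may assign the points quite differently from $\mathcal C$.

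The *support* of $C_i$ is $\operatorname{supp}(C_i)=\{x_j:y_{i,j}>0\}$. The *support graph* is the bipartite graph on the clusters and the points with edge set $E=\{(i,j):y_{i,j}>0\}$. It is a forest if and only if the support multigraph of [7] is c-cycle-free.

Two different clusters are *twins* if they have the same one-point support, one of them is below its upper bound, and the other is above its lower bound. Weight can be moved between twins without changing any center. We call $C_i$ *free* if $\kappa_i^-<w_i<\kappa_i^+$ or if $C_i$ has a twin. A cluster that is not free is

- *light* if $w_i=\kappa_i^-<\kappa_i^+$,
- *heavy* if $w_i=\kappa_i^+>\kappa_i^-$,
- *fixed* if $\kappa_i^-=\kappa_i^+$.

We refer to these four alternatives as the *status* of a cluster.

### 2.2. Separation and stability.

For different sites $s_1,\dots,s_k\in\mathbb R^d$ and sizes $\sigma_1,\dots,\sigma_k\in\mathbb R$ let
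$$f_i(x)=2s_i^Tx-\|s_i\|^2+\sigma_i,\qquad F=\max_i f_i.$$
The cell $P_i=\{x:f_i(x)=F(x)\}$ consists of the points at which the index $i$ minimizes $\|x-s_i\|^2-\sigma_i$. These cells form a *power diagram*. We regard the functions $f_i$ as part of the diagram. Any $k$ affine functions with different gradients arise in this way. Following [7], the diagram is *strongly feasible* for $\mathcal C$ if $X\cap P_i=\operatorname{supp}(C_i)$ for all $i$ and the support graph is a forest.

A *shift* of $\mathcal C$ is a matrix $t\in\mathbb R^{k\times m}$ that vanishes outside $E$, has zero column sums, and satisfies $w_i(t)=0$ unless $C_i$ is free. The shifts form a linear space $T$. A shift is *trivial* if it vanishes in the rows of all clusters with at least two support points.

A strongly feasible power diagram is *stable* for $\mathcal C$ if it has the following two properties.

**(L)** $F(c_i)=0$ if $C_i$ is free, $F(c_i)>0$ if $C_i$ is light, and $F(c_i)<0$ if $C_i$ is heavy.

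**(H)** Every nontrivial shift $t$ satisfies
$$H(t):=\sum_{i=1}^k\frac{w_i(t)}{w_i}\sum_{j=1}^m t_{i,j}F(x_j)>0 .$$

### 2.3. Main results.

Our principal result holds for arbitrary data.

**THEOREM 2.1.** *For $\mathcal C\in\mathrm{BC}^\pm$ the following statements are equivalent.*

(a) *$\mathcal C$ is locally extremal.*

(b) *$\mathcal C$ admits a stable power diagram.*

(c) *There are $\varepsilon>0$ and $\mathbf p\in\mathbb R^{kd}$ such that $\mathcal C$ maximizes $\|\mathbf c(\cdot)-\mathbf p\|$ over $\mathrm{BC}^\pm_\varepsilon(\mathcal C)$.*

(d) *There is $\varepsilon>0$ such that $\mathcal C$ is extremal in $\mathrm{BC}^\pm_\varepsilon(\mathcal C)$.*

In the strongly balanced case all clusters are fixed, so a forest carries no nonzero shift. Thus every strongly feasible diagram is stable. Since also $\mathrm{BC}^\pm_\varepsilon(\mathcal C)=\mathrm{BC}^\pm$, the equivalence of (b) and (d) is then exactly [7, Theorem 2.1].

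The strict inequalities in the definition of stability correspond to the strict complementarity and second-order sufficient conditions of nonlinear programming; see, e.g., [3]. In general such conditions are not necessary. The main point of Theorem 2.1 is that here they are, even in degenerate situations. In particular, we obtain a strengthening of [7, Corollary 2.2].

**COROLLARY 2.2.** *Every extremal $\mathcal C\in\mathrm{BC}^\pm$ admits a stable power diagram. In particular, no center of a light cluster lies in the convex hull of the centers of the free and the heavy clusters.*

A point is *split* if it belongs to more than one support. The next corollary shows that the additional conditions can fail only because of affine dependencies.

**COROLLARY 2.3.** *Suppose that the centers and the split points of $\mathcal C\in\mathrm{BC}^\pm$ form an affinely independent family. Then $\mathcal C$ is locally extremal if and only if it admits a strongly feasible power diagram.*

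Our second result describes all extreme points of $Q^\pm$ when the tolerances are small. Let $\Delta$ be the open $(k-1)$-simplex of all positive vectors $\mathrm K=(\kappa_1,\dots,\kappa_k)$ with $\sum_i\kappa_i=\sum_j\omega_j$.

**THEOREM 2.4.** *For all $k,X,\Omega$ there is a semialgebraic set $\Delta_0\subset\Delta$ of dimension at most $k-2$ with the following property. For each $\mathrm K\in\Delta\setminus\Delta_0$ there is $\varepsilon>0$ such that, whenever*
$$\kappa_i-\varepsilon\le\kappa_i^-\le\kappa_i\le\kappa_i^+\le\kappa_i+\varepsilon\qquad(i=1,\dots,k),$$
*a clustering in $\mathrm{BC}^\pm$ is extremal if and only if it admits a stable power diagram. Moreover, all extreme points of $Q^\pm$ are then exposed.*

Some restriction on the bounds is unavoidable.

**THEOREM 2.5.** *Fix $\eta>0$. It is coNP-hard to decide, for rational data, whether a given $\mathcal C\in\mathrm{BC}^\pm$ is extremal. This holds even if $d=2$, $\kappa_i^+\le(1+\eta)\kappa_i^-$ for all $i$, and $\mathcal C$ has no split points and admits a stable power diagram.*

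Hence, unless $\mathrm{NP}=\mathrm{coNP}$, extremality under general bounds cannot be characterized by diagrams, or by any other certificates, that have polynomial size and can be checked in polynomial time.

## 3. Gravity bodies.

We start with three examples. The first is the counterexample of [7, section 4]. Let $X=\{-1,0,1\}$, $\Omega=(1,2,1)$, and $k=2$, with bounds $1$ and $3$ for both clusters. Assign $-1$ to $C_1$ and $1$ to $C_2$, and split $0$ equally. Both clusters are free. Strong feasibility and (L) hold precisely when $F$ is a positive multiple of $|x|-\frac12$. Then $F(0)<0$, and (H) fails.

Next, take three points on a line, each forming a free cluster by itself. There is a strongly feasible diagram, and (H) is void. But (L) would make the affine function of the middle cluster vanish at the middle point and be negative at the other two. So neither (L) nor (H) can be omitted.

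Finally, $Q^\pm$ need not be a polytope. Let $X=\{e_1,e_2,0\}\subset\mathbb R^2$ with unit weights, and let $k=2$, with bounds $1$ and $2$. The functional $e_2^Tc_1+e_1^Tc_2$ is nonnegative on $Q^\pm$. The face on which it vanishes is the convex hull of the strictly convex arc
$$\Big\{\Big(\frac{e_1}{w},\frac{e_2}{3-w}\Big):1\le w\le2\Big\}.$$
All points of this arc are extreme. This corrects the assertion of [7, Lemma 3.1] that $Q^\pm$ is a polytope for unit weights. The strongly balanced results of [7] are not affected.

Now fix $\mathcal C=y\in\mathrm{BC}^\pm$, and define the linear maps
$$r_i(u)=\frac{w_i(u)}{w_i},\qquad v_i(u)=\frac1{w_i}\sum_ju_{i,j}(x_j-c_i),\qquad \mathbf v(u)=\big(v_i(u)\big)_{i=1}^k.$$
Whenever $y+u\in \mathrm{BC}^\pm$, we have
$$c_i(y+u)-c_i=\frac{v_i(u)}{1+r_i(u)}.\tag{3.1}$$

**LEMMA 3.1.** *Let $\mathcal C$ be locally extremal. Then its support graph is a forest. Further, every sufficiently close clustering in $\mathrm{BC}^\pm$ with the same gravity vector is locally extremal.*

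*Proof.* Suppose there is a cycle, and let $u$ have alternating entries $\pm1$ along it and zeros elsewhere. Then $r_i(u)=0$ for all $i$, and $\mathbf v(u)\ne0$ because the points are different. For small $\tau>0$ the clusterings $y\pm\tau u$ are feasible and have gravity vectors $\mathbf c\pm\tau\mathbf v(u)$, a contradiction. The second assertion holds because the neighborhood $U$ may be taken relatively open. ∎

Let $D$ be the cone of all matrices $u$ with zero column sums such that $u_{i,j}\ge0$ for $(i,j)\notin E$ and
$$w_i(u)\ge0\ \ (C_i\text{ light}),\qquad w_i(u)\le0\ \ (C_i\text{ heavy}),\qquad w_i(u)=0\ \ (C_i\text{ fixed}).$$
Its lineality space is $T$, and $\mathrm{BC}^\pm\subset y+D$. If $\mathcal C$ has no twins, then conversely $y+u\in\mathrm{BC}^\pm$ for all sufficiently small $u\in D$.

The next lemma uses the cyclic and path exchanges of [7]. It is related to Theorem 4.7 there, which concerns exposed points.

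**LEMMA 3.2.** *Let $\mathcal C$ be locally extremal and have no twins. If $u\in D$ and $\mathbf v(u)=0$, then $u=0$.*

*Proof.* Suppose $u\ne0$, and let $y'=y+\tau u$ with small $\tau>0$. By (3.1) and Lemma 3.1, $y'$ has gravity vector $\mathbf c$, is locally extremal, and its support graph is a forest. We have $y'_{i,j}>0$ whenever $y_{i,j}>0$ or $u_{i,j}\ne0$. Also, $\kappa_i^-<w_i(y')<\kappa_i^+$ whenever $w_i(u)\neq0$.

Consider a component of the subforest formed by the edges with $u_{i,j}\neq0$. Its leaves are clusters, because $u$ has zero column sums. If the leaf $C_i$ is adjacent to $x_j$, then $w_i(u)=u_{i,j}\ne0$, and $v_i(u)=0$ gives $c_i=x_j$.

Join two leaves by a path, and let $u'$ have alternating entries $\pm1$ along it and zeros elsewhere. The clusterings $y'\pm\tau'u'$ are feasible for small $\tau'>0$. The centers of the two leaves do not move. Any cluster in the interior of the path keeps its weight, and its center moves by two opposite nonzero vectors. Since $y'$ is locally extremal, there is no such cluster. Hence the component is a star around some point $x_j$. Choose leaves $C_i,C_l$ with $u_{i,j}>0>u_{l,j}$. Both have center $x_j$.

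Suppose that, in $y'$, one of these two clusters has a further support point. Transfer a small multiple of its whole row to the other cluster, and return the same total weight at the point $x_j$. All weights and centers stay the same, but the two clusters now share two points. This contradicts Lemma 3.1. So both clusters have support $\{x_j\}$ in $y'$, and hence in $y$. As $w_i<\kappa_i^+$ and $w_l>\kappa_l^-$, they are twins, a contradiction. ∎

## 4. Locally extremal clusterings and stable power diagrams.

This section proves Theorem 2.1 and its corollaries. As in [2], [7], the diagrams come from linear programming duality. Condition (H) needs two further arguments, a reduction to three shifts and an application of the divergence theorem in $\mathbb R^3$.

For a tuple $f=(f_1,\dots,f_k)$ of affine functions, not necessarily with different gradients, put
$$F=\max_if_i,\qquad\delta_{i,j}=F(x_j)-f_i(x_j),\qquad h_i=f_i(c_i),\qquad b_i=w_i\nabla f_i,\qquad\mathbf b=(b_i)_{i=1}^k.$$
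Let $\mathcal F$ be the set of all $f$ such that $\delta_{i,j}=0$ on $E$ and $h_i=0$, $h_i\ge0$, $h_i\le0$ for free, light, and heavy clusters, respectively. We call $f\in\mathcal F$ *strict* if $\delta_{i,j}>0$ outside $E$ and $h_i\neq0$ for all light and heavy clusters.

The set $\mathcal F$ is a convex cone, on which $F(x_j)$, $\delta_{i,j}$, $h_i$, and $H$ are additive and positively homogeneous in $f$. For $f\in\mathcal F$ we have $h_i=F(c_i)$, since the convex set $\{f_i=F\}$ contains $\operatorname{supp}(C_i)$.

Writing
$$\ell_i(u)=\sum_ju_{i,j}F(x_j),\qquad\Lambda_i(u)=\sum_j\delta_{i,j}u_{i,j}+h_iw_i(u),$$
we have, for every matrix $u$,
$$b_i^Tv_i(u)=\sum_ju_{i,j}\big(f_i(x_j)-h_i\big)=\ell_i(u)-\Lambda_i(u).\tag{4.1}$$
For $f\in\mathcal F$, each $\Lambda_i$ is nonnegative on $D$ and vanishes on $T$. Hence
$$H(t)=\mathbf b^T\mathbf z(t)\quad(t\in T),\qquad\text{where}\quad\mathbf z(t)=\big(r_i(t)v_i(t)\big)_{i=1}^k.\tag{4.2}$$

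**LEMMA 4.1.** (i) *Every $\mathbf b$ with $\mathbf b^T\mathbf v(u)\le0$ for all $u\in D$ is the vector associated with some $f\in\mathcal F$.*

(ii) *If $\mathcal C$ is locally extremal and has no twins, then $\mathcal F$ has a strict element.*

*Proof.* (i) By Farkas' lemma (see [14]) there are multipliers such that, for all matrices $u$,
$$\mathbf b^T\mathbf v(u)+\sum_{i,j}\delta_{i,j}u_{i,j}+\sum_ih_iw_i(u)-\sum_j\eta_j\sum_iu_{i,j}=0.\tag{4.3}$$
Here $\delta_{i,j}\ge0$, with equality on $E$, and the $h_i$ have the signs required in $\mathcal F$. Set $f_i(x)=h_i+b_i^T(x-c_i)/w_i$. Comparing coefficients gives $f_i(x_j)+\delta_{i,j}=\eta_j$. Each point lies on an edge of $E$, so $\eta_j=F(x_j)$ and $f\in\mathcal F$.

(ii) We use Stiemke's transposition theorem: if $Au\ge0$ and $Bu=0$ imply $Au=0$, then $A^T\lambda+B^T\mu=0$ for some $\mu$ and some strictly positive $\lambda$. By Lemma 3.2, it applies to the system $u\in D$, $\mathbf v(u)=0$. It yields (4.3), for some $\mathbf b$, with nonzero multipliers for all inequalities that define $D$. The tuple constructed in (i) is then strict. ∎

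The next lemma exploits the forest structure. Its last step, gluing vector configurations by orthogonal maps, is a standard device in low-rank matrix completion; see, e.g., [13].

**LEMMA 4.2.** *Let the support graph be a forest, and let $t^1,\dots,t^N\in T$ be not all zero. Then there are $\tilde t^1,\tilde t^2,\tilde t^3\in T$, not all zero, with*
$$\sum_{n=1}^N\mathbf z(t^n)=\sum_{n=1}^3\mathbf z(\tilde t^n).$$

*Proof.* For $e\in E$ let $g_e=(t^1_e,\dots,t^N_e)^T$. For a node $\nu$ of the forest let $g_\nu$ be the sum of the $g_e$ over the edges at $\nu$. That the $t^n$ are shifts means that $g_\nu=0$ at all points and at all clusters that are not free. The $i$th block of $\sum_n\mathbf z(t^n)$ is
$$\frac1{w_i^2}\sum_{j:(i,j)\in E}\big(g_{C_i}^Tg_{(i,j)}\big)(x_j-c_i).$$
So it suffices to replace the $g_e$ by vectors of $\mathbb R^3$ while keeping all numbers $\|g_e\|$, $\|g_\nu\|$, and $g_\nu^Tg_e$ for $e$ incident with $\nu$.

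First consider a single node $\nu$. Choose a unit vector $a$ with $g_\nu=\|g_\nu\|a$. For the edges at $\nu$ write $g_e=\lambda_ea+p_e$ with $p_e\perp a$. Then $\sum_ep_e=0$, so none of the lengths $\|p_e\|$ exceeds the sum of the others. They are therefore the side lengths of a closed, possibly degenerate, planar polygon. That is, there are $q_e\in\mathbb R^2$ with $\|q_e\|=\|p_e\|$ and $\sum_eq_e=0$. The vectors $(\lambda_e,q_e)\in\mathbb R^3$ have the sum $(\|g_\nu\|,0)$ and reproduce all the required numbers at $\nu$.

Now root each tree and proceed away from the root. A node shares exactly one edge with the nodes treated before it, and the two vectors assigned to this edge have the same length. An orthogonal map of $\mathbb R^3$, applied to the configuration at the new node, makes them equal. This gives one vector for each edge, as required. ∎

**LEMMA 4.3.** *Let $a_i,\gamma_i\in\mathbb R^3$ and $\rho_i\in\mathbb R$ for $i=1,\dots,k$, and let*
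$$\psi(\alpha,\beta)=\sum_{i=1}^k\frac{\gamma_i^T(\alpha+\beta a_i)}{1+a_i^T\alpha+\rho_i\beta}.$$
*Let $\varepsilon>0$ be such that all denominators are positive on*
$$B=\{(\alpha,\beta)\in\mathbb R^3\times\mathbb R:\ \|\alpha\|<\varepsilon,\ 0\le\beta<\varepsilon\}.$$
*If $\psi\ge0$ on $B$, then $\psi=0$ on $B$.*

*Proof.* Let $M$ be the symmetric part of $\sum_i\gamma_ia_i^T$. Then
$$\psi(\alpha,0)=\Big(\sum_i\gamma_i\Big)^T\alpha-\alpha^TM\alpha+O(\|\alpha\|^3),\qquad\psi(0,\beta)=\beta\operatorname{tr}M+O(\beta^2).$$
The first expansion shows that $\sum_i\gamma_i=0$ and that $M$ is negative semidefinite. The second gives $\operatorname{tr}M\ge0$. Thus $M=0$.

Fix $R>R_0=\max\{\varepsilon^{-2},2/\varepsilon\}$. For every $q\in\mathbb R^3$ the point
$$(\alpha,\beta)=\frac{(2q,\,2)}{\|q\|^2+R}\tag{4.4}$$
lies in $B$. Hence $N_i(q)=\|q\|^2+R+2a_i^Tq+2\rho_i$ is positive, and
$$\psi(\alpha,\beta)=\sum_i\frac{2\gamma_i^T(q+a_i)}{N_i(q)}=\operatorname{div}W(q),\qquad\text{where}\quad W(q)=\sum_i\gamma_i\log N_i(q).$$
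Uniformly for unit vectors $n$, as $L\to\infty$,
$$\log N_i(Ln)=2\log L+\frac{2a_i^Tn}{L}+\frac{R+2\rho_i-2(a_i^Tn)^2}{L^2}+O(L^{-3}).$$
Multiply by $\gamma_i^Tn$ and sum over $i$ to obtain $n^TW(Ln)$. The first two terms contribute zero, because $\sum_i\gamma_i=0$ and $M=0$. The third contributes an odd function of $n$, whose integral over the sphere is zero. So the flux of $W$ through the sphere of radius $L$ is $O(1/L)$.

The function $\operatorname{div}W$ is continuous and nonnegative. By the divergence theorem it vanishes identically. Thus $\psi$ vanishes at all points (4.4) with $R>R_0$. These form the nonempty open set given by $\beta>0$ and $2/\beta-\|\alpha\|^2/\beta^2>R_0$. Since $\psi$ is rational, the assertion follows. ∎

We can now prove that stability is necessary.

**LEMMA 4.4.** *Every locally extremal clustering admits a stable power diagram.*

*Proof.* By Lemma 3.1 the support graph is a forest. We first assume that $\mathcal C$ has no twins.

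We claim that some $f^1\in\mathcal F$ makes $H$ positive definite on $T$. If $T=\{0\}$, take $f^1=0$. Otherwise consider the compact convex set
$$Z=\operatorname{conv}\{\mathbf z(t):t\in T,\ \|t\|=1\},$$
and suppose that it meets $\mathbf v(D)$. As $\mathbf z$ is homogeneous of degree two, Lemma 4.2 gives $t^1,t^2,t^3\in T$, not all zero, and $u\in D$ with
$$\mathbf v(u)=\mathbf z(t^1)+\mathbf z(t^2)+\mathbf z(t^3).$$
Let $V_i$ be the $d\times3$ matrix with columns $v_i(t^n)$, let $a_i=(r_i(t^n))_{n=1}^3$, and let $\rho_i=r_i(u)$. Then $v_i(u)=V_ia_i$.

Let $U$ be a neighborhood as in the definition of local extremality. For small $\varepsilon$ and $(\alpha,\beta)\in B$, the clustering $y(\alpha,\beta)=y+\sum_n\alpha_nt^n+\beta u$ lies in $U$. By (3.1),
$$c_i\big(y(\alpha,\beta)\big)-c_i=\frac{V_i(\alpha+\beta a_i)}{1+a_i^T\alpha+\rho_i\beta}.$$
Let $A$ be the set of the gravity vectors of these clusterings. By Lemma 4.3, any linear functional that attains its minimum over $A$ at $\mathbf c$ is constant on $A$. So $\mathbf c$ lies in the relative interior of $\operatorname{conv}A$. But $A\ne\{\mathbf c\}$, since $\mathbf v(t^n)\ne0$ for some $n$ by Lemma 3.2. This contradicts local extremality.

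Therefore $Z$ is disjoint from the polyhedral cone $\mathbf v(D)$. By strict separation, some linear functional $\mathbf b$ is nonpositive on $\mathbf v(D)$ and positive on $Z$. The claim follows from Lemma 4.1(i) and (4.2).

By Lemma 4.1(ii) there is a strict $f^0\in\mathcal F$. For small $\tau>0$, the tuple $f=f^1+\tau f^0$ is strict and satisfies (H). It remains to make the gradients different. Each $f_i$ equals $F$ somewhere, so $\nabla f_i=\nabla f_l$ implies $f_i=f_l$. For $i\neq l$ the two supports then coincide, and they consist of one point because the support graph is a forest. For each cluster with a one-point support $\{x_j\}$, add to $f_i$ a small generic affine function that vanishes at $x_j$. This separates the gradients, and it preserves strictness, all $h_i$, and the values of $F$ on $X$. The resulting diagram is stable.

Now let $\mathcal C$ have twins. If a point $x_j$ carries twins, then every cluster with support $\{x_j\}$ that is not fixed has a twin. For every ordered pair of twins with $w_i<\kappa_i^+$ and $w_l>\kappa_l^-$, move a small weight from $C_l$ to $C_i$. In the resulting clustering $y'$ all these clusters lie strictly between their bounds. The supports, the centers, and all other rows are unchanged, and $y'$ is locally extremal by Lemma 3.1.

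At each point that carries twins, select one of them. Make the others fixed by setting both of their bounds to their weights in $y'$. For the new bounds, $y'$ is still locally extremal and has no twins. So it admits a stable diagram.

This diagram is strongly feasible for $\mathcal C$. The selected clusters are free, so $F$ vanishes at every point that carries twins. All clusters without a twin have kept their status. Hence (L) holds for $\mathcal C$. Given a nontrivial shift of $\mathcal C$, merge the rows of the twins at each point into the selected row. This gives a nontrivial shift of $y'$ for the new bounds. The value of $H$ is the same, since the rows of twins contribute zero. Thus (H) holds for $\mathcal C$ as well. ∎

For the converse we prove a quadratic growth estimate. The *type* of a clustering consists of $E$ and the status of each cluster. It determines $D$ and $T$. For a shift $t$, let $\hat t$ be the submatrix formed by the rows of the clusters with at least two support points.

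**LEMMA 4.5.** *Let $f$ define a stable power diagram for $\mathcal C$, with associated vector $\mathbf b$. Then there are $\varepsilon,\mu>0$ such that*
$$\mathbf b^T\big(\mathbf c-\mathbf c(y')\big)\ge\mu\,\|\mathbf c-\mathbf c(y')\|^2\qquad\big(y'\in\mathrm{BC}^\pm_\varepsilon(\mathcal C)\big).$$
*Apart from $k,X,\Omega$, and the type, $\varepsilon$ and $\mu$ depend only on upper bounds for all $1/w_i$ and $|F(x_j)|$ and on positive lower bounds for*
$$\delta_{i,j}\ \ \big((i,j)\notin E\big),\qquad|h_i|\ \ (C_i\text{ light or heavy}),\qquad H(t)\ \ (t\in T,\ \|\hat t\|=1).$$

*Proof.* If $C_i$ has a one-point support and $t\in T$, then $v_i(t)=0$ and $\ell_i(t)=h_iw_i(t)=0$. So $H(t)=\sum_ir_i(t)\ell_i(t)$ depends only on $\hat t$. By (H), it is positive definite on $\{\hat t:t\in T\}$. In particular, the lower bounds in the statement exist. All implied constants below depend only on the listed quantities. For $t\in T$ we have
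$$|r_i(t)\ell_i(t)|=O(H(t)),\qquad\|\mathbf v(t)\|^2=O(H(t)).\tag{4.5}$$

Let $y'\in\mathrm{BC}^\pm_\varepsilon(\mathcal C)$, $u=y'-y\in D$, and $\Lambda=\sum_i\Lambda_i(u)$. Since $\sum_i\ell_i(u)=0$, equations (3.1) and (4.1) give
$$\mathbf b^T\big(\mathbf c-\mathbf c(y')\big)=\sum_i\frac{\Lambda_i(u)-\ell_i(u)}{1+r_i(u)}=\sum_i\frac{\Lambda_i(u)+r_i(u)\ell_i(u)}{1+r_i(u)}.\tag{4.6}$$

A matrix supported on a forest is determined by its row and column sums. So there is a linear map $\pi:\mathbb R^k\to T$, depending only on the type, that recovers each shift from its row sums. Set
$$t=\pi\big(w_1(u),\dots,w_k(u)\big),\qquad e=u-t.$$
Then $\|t\|=O(\varepsilon)$ and $r_i(u)=O(\varepsilon)$.

Consider the space of matrices with zero column sums and with zero row sums for the fixed clusters. Within it, $T$ is the common kernel of the functionals $u_{i,j}$ for $(i,j)\notin E$ and $w_i(u)$ for light or heavy $C_i$. The linear map $u\mapsto e$ vanishes on $T$, so it factors through these functionals. On $D$, the number $\Lambda$ is a combination of their absolute values with positive coefficients. Hence $\|e\|=O(\Lambda)$, and
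$$r_i(u)\ell_i(u)=r_i(t)\ell_i(t)+r_i(e)\ell_i(t)+r_i(u)\ell_i(e)=r_i(t)\ell_i(t)+O(\varepsilon\Lambda).$$
Insert this into (4.6), and use (4.5) and $\Lambda_i(u)\ge0$. For small $\varepsilon$ we obtain
$$\mathbf b^T\big(\mathbf c-\mathbf c(y')\big)\ge\big(1-O(\varepsilon)\big)\big(\Lambda+H(t)\big)\ge\tfrac12\big(\Lambda+H(t)\big).$$
On the other hand, $\|e\|=O(1)$, so (3.1) and (4.5) yield
$$\|\mathbf c-\mathbf c(y')\|^2=O\big(\|\mathbf v(t)\|^2+\|e\|^2\big)=O\big(H(t)+\Lambda\big).$$
The two estimates prove the lemma. ∎

*Proof of Theorem 2.1.* Lemma 4.4 shows that (a) implies (b). Assume (b), take $\varepsilon,\mu$ from Lemma 4.5, and set $\mathbf p=\mathbf c-\mathbf b/(2\mu)$. For $y'\in\mathrm{BC}^\pm_\varepsilon(\mathcal C)$,
$$\|\mathbf c(y')-\mathbf p\|^2-\|\mathbf c-\mathbf p\|^2=\|\mathbf c(y')-\mathbf c\|^2-\frac1\mu\mathbf b^T\big(\mathbf c-\mathbf c(y')\big)\le0,$$
which is (c). Strict convexity of the squared norm shows that (c) implies (d). Finally, (d) implies (a) because $\mathrm{BC}^\pm_\varepsilon(\mathcal C)$ is a neighborhood of $\mathcal C$ in $\mathrm{BC}^\pm$. ∎

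*Proof of Corollary 2.2.* An extremal clustering is locally extremal, so Theorem 2.1 applies. By (L) and convexity, $F\le0$ on the convex hull of the free and heavy centers, while $F>0$ at the light centers. ∎

*Proof of Corollary 2.3.* Necessity follows from Theorem 2.1. Conversely, take a strongly feasible diagram. Adding the same affine function to all $f_i$ does not change the cells. By affine independence, this function can be chosen so that (L) holds and $F=1$ at all split points. A shift vanishes in the columns of the other points, so $H(t)=\sum_iw_i(t)^2/w_i$. This is positive for $t\neq0$, since the support graph is a forest. Thus the diagram is stable. ∎

## 5. Globally extremal clusterings.

To pass from local to global extremality, we need a single $\varepsilon$ in Lemma 4.5 for infinitely many clusterings. We use the following standard facts; see [17, Chapters 2, 3, and 6].

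- Sets defined by first-order formulas over the ordered field of reals are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Given finitely many semialgebraic subsets of $\mathbb R^n$ and semialgebraic maps on them, there is a finite partition of $\mathbb R^n$ into semialgebraic cells such that each set is a union of cells and each map is continuous on each cell of its domain. The $n$-dimensional cells are open.

*Proof of Theorem 2.4.* Necessity is Corollary 2.2. For sufficiency, let $\theta$ range over the finitely many pairs consisting of a forest $E$ and a status for each cluster. Let $A_\theta$ be the set of all $w\in\Delta$ for which there exist

- a clustering $y$ with weight vector $w$ and edge set $E$, and
- a strongly feasible diagram $f$ for $y$ that satisfies (L) and (H) for the statuses prescribed by $\theta$.

The set $A_\theta$ is semialgebraic and does not depend on any bounds. Select such a pair $(y_\theta(w),f_\theta(w))$ semialgebraically on $A_\theta$. Take a cell decomposition of $\Delta$, within its affine hull, for all these sets and selections. Let $\Delta_0$ be the union of the cells of dimension at most $k-2$.

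Let $\mathrm K\in\Delta\setminus\Delta_0$, and let $Y$ be a compact neighborhood of $\mathrm K$ in its cell. For each $\theta$, either $Y\cap A_\theta=\emptyset$, or $Y\subset A_\theta$ and the selection is continuous on $Y$. In the second case, compactness gives uniform bounds over $Y$ for the quantities listed in Lemma 4.5. Hence one $\varepsilon_0>0$ works in that lemma for all $\theta$ and all selected pairs with $w\in Y$. Choose $0<\varepsilon\le\varepsilon_0/2$ such that $Y$ contains every $w\in\Delta$ with $\max_i|w_i-\kappa_i|\le\varepsilon$.

Now let the bounds be as in the theorem, and let $\mathcal C\in\mathrm{BC}^\pm$ admit a stable diagram. Let $\theta$ be its type and $w$ its weight vector. Then $w\in Y\cap A_\theta$. Moreover $\mathcal C=y_\theta(w)$, because a matrix on a forest is determined by its row and column sums. Since $\mathrm{BC}^\pm_{\varepsilon_0}(\mathcal C)=\mathrm{BC}^\pm$, Lemma 4.5, applied to $f_\theta(w)$, shows that $\mathbf c$ is an exposed point of $Q^\pm$. Every extreme point of $Q^\pm$ is a gravity vector, so the last assertion follows too. ∎

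For Theorem 2.5 we use the problem EQUAL-SUBSET-SUM, which asks whether a given set of positive integers has two disjoint nonempty subsets with the same sum. Woeginger and Yu [16] proved that it is NP-complete.

*Proof of Theorem 2.5.* Let $a_1,\dots,a_{n-2}$ be an instance. Put
$$a_{n-1}=a_n=1+\sum_{i\le n-2}a_i,\qquad a_0=\sum_{i=1}^na_i,\qquad S=\Big\{\zeta\in\{-1,0,1\}^n:\sum_{i=1}^na_i\zeta_i=0\Big\}.$$
Every $\zeta\in S$ satisfies $\zeta_{n-1}=-\zeta_n$. Let $\zeta^*=(0,\dots,0,1,-1)$. For a no-instance, $S=\{0,\pm\zeta^*\}$. For a yes-instance, $S$ also contains some $\zeta'\ne0$ whose last two entries vanish.

We now construct the point set. Fix an integer $N\ge2$ with $(N+1)/(N-1)\le1+\eta$, and let $\tau=1/\big(5n(2N+1)\big)$. Let $\epsilon_i=1$ for $i\le n-2$ and $\epsilon_{n-1}=\epsilon_n=-1$. For $i=1,\dots,n$ set
$$p_i=(\epsilon_ii,\,-i^2)^T,\qquad d_i=(\epsilon_i\tau,\,0)^T.$$
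The $i$th *group* consists of the three points
$$p_i-(N-1)d_i,\qquad p_i-(2N-1)d_i,\qquad p_i-(2N+1)d_i,$$
in this order, with weights $(N-1)a_i$, $a_i$, $a_i$. Let $X$ be the union of the groups, and let $k=n+1$. For $i\le n$ the bounds are $\kappa_i^\pm=(N\pm1)a_i$. The last cluster has the fixed weight $a_0$.

For $\zeta\in S$ let $\mathcal C^\zeta$ assign the first $2+\zeta_i$ points of group $i$ to $C_i$, and all remaining points to $C_{n+1}$. Then $\mathcal C^\zeta\in\mathrm{BC}^\pm$. For $i\le n$, its $i$th cluster has weight $(N+\zeta_i)a_i$ and center $p_i-(N+\zeta_i)d_i$. The last center is determined by $\sum_iw_ic_i=\sum_j\omega_jx_j$. It follows that
$$\mathbf c(\mathcal C^\zeta)=\mathbf c(\mathcal C^0)+L\zeta+\Big(\sum_{i=1}^n\epsilon_ia_i\zeta_i^2\Big)\mathbf e.\tag{5.1}$$
Here $L$ is linear, the $i$th block of $L\zeta$ is $-\zeta_id_i$ for $i\le n$, and $\mathbf e$ has the last block $(\tau/a_0,0)^T$ and is zero otherwise.

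Next we show that these gravity vectors span a face of $Q^\pm$. Let
$$g_i=(2\epsilon_ii,\,1)^T,\qquad\lambda_i(x)=\frac{g_i^T(p_i-x)}{2i\tau}.$$
On group $i$, the affine function $\lambda_i$ takes the values $N-1$, $2N-1$, $2N+1$. For $l\ne i$ we have $g_i^T(p_i-p_l)=(\epsilon_ii-\epsilon_ll)^2\ge1$. So on all other groups
$$\lambda_i\ge\frac1{2n\tau}-(2N+1)>2N+1.$$
In particular, the $3n$ points are different.

Take any clustering in $\mathrm{BC}^\pm$, and write $w_i=\nu_ia_i$ for $i\le n$. Let $\chi$ be the piecewise linear interpolant of $\nu^2$ at $N-1,N,N+1$. For given $\nu_i$, the sum $\sum_jy_{i,j}\lambda_i(x_j)$ is smallest exactly when $C_i$ is filled with the points of group $i$ in their order. Therefore
$$\nu_i\lambda_i(c_i)\ge\chi(\nu_i)\ge\nu_i^2,$$
and the second inequality is tight exactly for $\nu_i\in\{N-1,N,N+1\}$. Multiplying by $a_i/\nu_i$ and summing gives
$$\sum_{i=1}^na_i\lambda_i(c_i)\ge\sum_{i=1}^nw_i=Na_0,$$
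with equality precisely for the clusterings $\mathcal C^\zeta$, $\zeta\in S$. Hence their gravity vectors span a face of $Q^\pm$. In a small neighborhood of $\mathcal C^0$, equality holds only at $\mathcal C^0$. So $\mathcal C^0$ is locally extremal, and it admits a stable diagram by Theorem 2.1.

For a no-instance, (5.1) shows that the face is the convex hull of $\mathbf c(\mathcal C^0)$ and the two points $\mathbf c(\mathcal C^0)\pm L\zeta^*-2a_n\mathbf e$. It is a triangle, because $L\zeta^*$ and $\mathbf e$ are linearly independent. So $\mathcal C^0$ is extremal.

For a yes-instance, the midpoint of the gravity vectors for $\pm\zeta'$ is $\mathbf c(\mathcal C^0)$ plus a positive multiple of $\mathbf e$. The midpoint for $\pm\zeta^*$ is $\mathbf c(\mathcal C^0)-2a_n\mathbf e$. So $\mathcal C^0$ is not extremal. The construction takes polynomial time, which completes the proof. ∎

## 6. Final remarks.

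For a given clustering whose support graph is a forest, stability is a system of linear equations and strict linear inequalities in the coefficients of $f_1,\dots,f_k$, together with one strict linear matrix inequality of order at most $k-1$. Theorem 2.1 thus expresses local extremality as a semidefinite feasibility problem. If no component of the support graph contains two free clusters, then $T=\{0\}$ and the problem is linear.

Theorem 2.4 gives no explicit value for the tolerance $\varepsilon$, and we leave open whether the exceptional set $\Delta_0$ is needed. The construction for Theorem 2.5 shows that a fixed small relative tolerance does not by itself make local and global extremality agree. That construction uses large weights and a variable number of clusters, so it does not settle the complexity of recognizing extremal clusterings for unit weights.
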